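\documentclass[letter,onecolumn]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Multi-Message Private Information Retrieval with Short Queries:\\ The Tradeoff Between Servers and Upload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalar-linear Multi-message Private Information Retrieval (MPIR), a user can retrieve $D$ out of $K$ messages from $D+1$ non-colluding servers, each of which returns one linear combination of whole messages. Known schemes of this kind have queries whose length grows linearly with $K$. We ask how short the queries can be with $N=D+s$ such servers, under perfect privacy and over a fixed field $\F_q$. If $N$ satisfies the Hamming bound $N\le (q^s-1)/(q-1)$, we show that the optimal query length is $\min\{D,\lceil K/q^s\rceil\}$, up to a factor that is quasi-polylogarithmic in $K$. If $N$ violates this bound, the query length is at least $K/(2D^2)-O(\log D)$. In particular, for fixed $D$ and $q>D$, going from $D+1$ to $D+2$ servers reduces the query length from linear to quasi-polylogarithmic. Moreover, $D+\lceil\log_q K\rceil$ servers suffice for quasi-polylogarithmic queries for every $D$, and the additive term is asymptotically optimal when $K^{\epsilon}\le D\le K^{1-\epsilon}$.
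\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR)~\cite{CGKS} allows a user to read part of a replicated dataset without telling any single server which part is being read. One line of work assumes long messages and maximizes the download rate, for one desired message~\cite{SJ,TSC} or for several~\cite{BU}. Another line assumes short messages and minimizes the total communication, including the upload~\cite{Efr,DG,GKS,GR,PSM}.

Wang, Heidarzadeh, and Sprintson~\cite{WHS} showed that optimal download does not require long messages. Their scheme for Multi-message PIR (MPIR) retrieves $D$ out of $K$ messages from $N=D+1$ servers, each returning at most one linear combination of whole messages, and it achieves the capacity when $D\mid K$. It was extended to $N=DL+1$ servers with $L$ sub-packets in~\cite{WHS2}. In these schemes a query lists one coefficient for every message. When each message is a single symbol, such a query is as long as the dataset. This leads to the question studied here: \emph{how many servers beyond $D$ are needed to make the queries short?}

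The closest work on this question is that of Fosli \emph{et al.}~\cite{FIKW}. They obtain rates approaching one with upload polynomial in $K$. They also obtain subpolynomial upload, at the price of a number of extra servers that grows polynomially with $D$. In both cases the demands are secret-shared separately, so each query grows with $D$. For one desired message, matching vector schemes give subpolynomial communication~\cite{Efr,DG,GKS,GR}, and the recent work~\cite{PSM} gives two-server PIR with communication $2^{O((\log\log K)^2)}$. These single-message results do not address the number of downloads per retrieved message.

We consider scalar-linear schemes over a fixed field $\F_q$ with $N=D+s$ servers and one answer per server, and we find two thresholds. The first is the Hamming bound $N\le(q^s-1)/(q-1)$. When it fails, the queries are of nearly linear length for every $D=K^{o(1)}$. When it holds, the optimal query length is $\min\{D,\lceil K/q^s\rceil\}$ up to a quasi-polylogarithmic factor, for all $D\le K$. The second threshold is thus $s\approx\log_qK$, where the queries become short regardless of $D$. The lower bound behind it has no single-message counterpart: it shows that a few extra servers force \emph{each} query to be about as long as the whole list of demands.

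Several ingredients have earlier sources. The existence of a quasi-polylogarithmic decomposition of the form~\eqref{eq:split} below is the discovery of~\cite{PSM}, where it is obtained over a prime field that depends on $K$. We need it over a prescribed field and in a specific form, so we prove a variant (Lemma~\ref{lem:local}). Its exponent is worse, and we do not improve the communication of two-server PIR. Aligning interference in a small code, and the use of Cauchy matrices for this purpose, follow~\cite{FIKW,JSJ}. Sending a random set with the demand removed follows~\cite{CK}. Theorem~\ref{thm:lower}(a) is in the spirit of the lower bounds for two-query locally decodable codes~\cite{GKST,DS}, and both converse proofs use heavy paths in a tree~\cite{ST}. None of these papers is needed to check the proofs.

\section{Problem Setup}
We write $[i]=\{1,\dots,i\}$, and $\ind{\cdot}$ for an indicator. Let $\F_q$ be a field of characteristic $p$. Constants in $O(\cdot)$ may depend on $q$, and on nothing else unless stated.

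Each of $N$ non-colluding servers stores $K\ge16$ independent and uniform messages $X_1,\dots,X_K\in\F_q^m$, where $m\geq 1$ is arbitrary. The demand $W=\{w_1,\dots,w_D\}$ is a uniformly random $D$-subset of $[K]$, with $1\le D\le K$. Using $W$ and private randomness, the user sends a query $Q_n$ to server $n$. The query determines a vector $c_n\in\F_q^K$, possibly zero, and the server returns
\[
Y_n=\sum_{i\in[K]}c_{n,i}X_i .
\]
As in~\cite{WHS}, we impose two conditions. The \emph{privacy condition} is that each $Q_n$ is independent of $W$. The \emph{recoverability condition} is that the demanded messages are always determined by $W$, the queries, and the answers. Let $E_W$ be the space of vectors supported on $W$. By linearity, recoverability is equivalent to
\begin{equation}\label{eq:rec}
E_W\subseteq \mathrm{span}(c_1,\dots,c_N).
\end{equation}

We call $s:=N-D\geq 1$ the \emph{redundancy}. The download rate is at least $D/(D+s)$. The \emph{upload} of a scheme is the least integer $U\ge1$ such that the query of each server takes at most $2^U$ values. Our goal is to determine $U^*=U^*(K,D,s)$, the minimum upload over all such schemes. Extra servers can stay idle, so $U^*$ is nonincreasing in $s$.

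\section{Main Results}
Define
\[
P_s:=\frac{q^s-1}{q-1}\qquad\text{and}\qquad \Lambda:=\exp\bigl(C(\log\log K)^{16}\bigr),
\]
where $C$ is a sufficiently large constant that depends only on $q$.

\begin{theorem}\label{thm:upper}
For all $K$, $D$, and $s$:
\begin{itemize}
\item[(a)] $U^*\le \lceil K/q^s\rceil\,\Lambda$;
\item[(b)] if $N\le P_s$, then $U^*\le D\exp\bigl(O((\log\log K)^4)\bigr)\le D\Lambda$.
\end{itemize}
\end{theorem}

In both schemes, the $k$th server returns $X_{w_k}$ plus interference, and the interference is a combination of the answers of the last $s$ servers. In (b) the coefficients of this combination are fixed in advance. In (a) they depend on the demand, which allows all servers to share one short random seed.

\begin{theorem}\label{thm:lower}
For any scheme with upload $U$, over any finite field, let $u:=U+\lceil\log_2N\rceil+1$. Then:
\begin{itemize}
\item[(a)] $\displaystyle u\ge \frac KD\cdot\frac{N-P_s}{N}$;
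\item[(b)] $\displaystyle u\ge\min\Bigl\{\frac{D}{2s},\ \frac{K}{32q^s},\ \frac{K}{32N}\Bigr\}$.
\end{itemize}
\end{theorem}

Together, these bounds give the following characterization.

\begin{theorem}\label{thm:main}
Fix $q$. If $N\le P_s$, then
\[
\frac{\min\{D,\lceil K/q^s\rceil\}}{O(\log^2K)}\ \le\ U^*\ \le\ \Lambda\cdot\min\{D,\lceil K/q^s\rceil\}.
\]
If $N>P_s$, then $K/(2D^2)-\log_2D-3\le U^*\le\lceil K\log_2q\rceil$.
\end{theorem}

\begin{remark}\normalfont
Let $s_0$ be the least $s$ with $D+s\le P_s$. For fixed $D$ and $q$, the optimal upload is $\Theta(K)$ when $s<s_0$, and quasi-polylogarithmic when $s\geq s_0$. We always have $s_0\ge2$, so the linear upload of~\cite{WHS} cannot be avoided with $D+1$ servers. Under the condition $q>D$ used in~\cite{WHS}, we have $s_0=2$, and one more server suffices.
\end{remark}

\begin{remark}\normalfont
With $s=\lceil\log_qK\rceil$, Theorem~\ref{thm:upper}(a) gives upload $\Lambda$ for every $D$. For example, any $D$ bits of a binary dataset can be retrieved privately by downloading $D+\lceil\log_2K\rceil$ bits from as many servers. Conversely, fix $\epsilon,\delta>0$. If $K^\epsilon\le D\le K^{1-\epsilon}$ and $s\le(1-\delta)\log_qK$, then Theorem~\ref{thm:lower}(b) forces $U\geq K^{\Omega(1)}$.
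\end{remark}

\begin{remark}\normalfont
Theorem~\ref{thm:lower} also covers servers that return a fixed number of linear combinations, with $N$ the total number downloaded: assign each combination to its own server. We make no claim about subpacketized or nonlinear schemes. When $N>P_s$ and $D$ is a power of $K$, our bounds need not match.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}
The lemmas below are stated for $\F_q$-valued functions, and the random choices in them never depend on the function. To apply a lemma to $\sum_wX_wG_w$, we apply it to each $G_w$ and take the same combination of the resulting identities. Every answer obtained in this way is a scalar-linear combination of the messages.

\subsection{Evaluating a Function of a Hidden Secret}
Consider a server that knows a \emph{name} $\sigma$ and must evaluate $G(\sigma,\rho)$ without learning the \emph{secret} $\rho$. We show that it can do so up to interference terms, each of which depends on few coordinates of $\sigma$. We write $\sigma_I$ for the restriction of $\sigma$ to $I$.

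\begin{lemma}\label{lem:local}
Let $\ell\ge2$. There are an integer $k=O(\log^2\ell)$, a set $\mathcal Z$ with $\log|\mathcal Z|\le\exp(O(\log^4\ell))$, and a map $(\sigma,\rho,z)\mapsto y$ from $\F_q^\ell\times\F_q^\ell\times\mathcal Z$ to $\mathcal Z$, with the following properties.
\begin{itemize}
\item[(i)] For every $(\sigma,\rho)$, if $z$ is uniform then $y$ is uniform.
\item[(ii)] For every $G:\F_q^\ell\times\F_q^\ell\to\F_q$, there are $\F_q$-valued functions $A$ and $B_{I,\alpha}$ such that
\begin{equation}\label{eq:local}
G(\sigma,\rho)=A(\sigma,y)+\sum_{I\subseteq[\ell],\,|I|\le k}\ \sum_{\alpha\in\F_q^I}\ind{\sigma_I=\alpha}\,B_{I,\alpha}(\rho,z).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Set
\[
t:=\lceil4p\ln\ell\rceil,\qquad M:=q\ell^{\,t+1},\qquad d:=(q-1)\lceil\log_qM\rceil,\qquad k:=2d .
\]
Let $\mathbb E$ be the extension of $\F_q$ of degree $k+1$, with basis $\varepsilon_0,\dots,\varepsilon_k$. For each $I=\{i_1<\dots<i_k\}\subseteq[\ell]$ and each $\xi\in\varepsilon_0+\mathrm{span}_{\F_q}(\varepsilon_1,\dots,\varepsilon_k)$, define
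\[
\lambda_{I,\xi}(\sigma):=\sum_{j=1}^k\sigma_{i_j}\varepsilon_j-\xi .
\]
These functions never vanish. We use three facts.

\emph{Fact 1.} For fixed $I$, the $q^k$ functions $1/\lambda_{I,\xi}$ form a basis of the $\mathbb E$-valued functions of $\sigma_I$. Indeed, their values form a square Cauchy matrix.

\emph{Fact 2.} For $0\le i<M$, the function $\lambda_{I,\xi}^{\,i}$ is a sum of functions that each depend on at most $d$ coordinates. Indeed, every power $\lambda_{I,\xi}^{q^a}$ is affine in $\sigma$, and the base-$q$ digits of $i$ sum to at most $d$.

\emph{Fact 3.} Let $Q$ be a power of $p$, and let $e_j$ be the $j$th elementary symmetric polynomial in $2Q-1$ variables. In characteristic $p$,
\begin{equation}\label{eq:sym}
e_Q(x+T_1,\dots,x+T_{2Q-1})=x^Q+e_Q(T_1,\dots,T_{2Q-1}).
\end{equation}
Indeed, the left side is $\sum_{j=0}^Q\binom{2Q-1-j}{Q-1}x^{Q-j}e_j(T)$. By Lucas' theorem, the binomial coefficient is $1$ modulo $p$ for $j\in\{0,Q\}$, and $0$ otherwise.

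We proceed in rounds. At each stage there is a list $v$ of hidden variables with values in $\mathbb E$. Initially $v=\rho$. Let $\mathcal V(w,\mu)$ be the $\mathbb E$-span of the products $g(\sigma)c(v)$, where $g$ depends on at most $w$ coordinates and $c$ is a polynomial of degree at most $\mu$. Initially $G\in\mathcal V(\ell,(q-1)\ell)$.

\emph{One round.} Suppose that $k\le w\le\ell$ and $\mu\le M$. Let $Q$ be the largest power of $p$ (possibly $1$) with $(2Q-1)k\le w$. For every function $\lambda=\lambda_{I,\xi}$ and every hidden variable $v_j$, draw a fresh uniform $z_{\lambda,j}\in\mathbb E$, and give the server
\[
y_{\lambda,j}:=v_j^{1/Q}+\lambda(\sigma)z_{\lambda,j}.
\]
The $Q$th root exists and is unique in $\mathbb E$. Since $\lambda(\sigma)\ne0$, these values are jointly uniform given $\sigma$ and $v$. Append the $z_{\lambda,j}$ to the list of hidden variables. We claim that every element of $\mathcal V(w,\mu)$ is the sum of a function of $(\sigma,y)$ and an element of $\mathcal V(w-Qd,Q\mu)$ in the extended list.

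By Fact 1, it suffices to treat $g(\sigma)c(v)$ with
\[
g=\frac{g_0}{\lambda_1\cdots\lambda_{2Q-1}},
\]
where $\lambda_1,\dots,\lambda_{2Q-1}$ belong to disjoint $k$-sets and $g_0$ depends on at most $w-(2Q-1)k$ further coordinates. By~\eqref{eq:sym}, the server can compute
\[
e_Q(y_{\lambda_1,j},\dots,y_{\lambda_{2Q-1},j})=v_j+\Delta_j,\qquad
\Delta_j:=e_Q(\lambda_1z_{\lambda_1,j},\dots,\lambda_{2Q-1}z_{\lambda_{2Q-1},j}).
\]
It can therefore compute $g\cdot c(v+\Delta)$. Expanding $c$, we obtain
\[
g\cdot c(v+\Delta)=g\cdot c(v)+\sum_{\beta}g_0\prod_{b=1}^{2Q-1}\lambda_b^{\beta_b-1}\cdot c_\beta(v,z),
\]
where $\deg c_\beta\le Q\mu$. Each $\Delta_j$ is multilinear in the $\lambda_b$, so $0\le\beta_b\le\mu$. Each term of the sum contains a monomial of some $\Delta_j$, so at least $Q$ of the $\beta_b$ are positive. For each such $b$, Fact 2 replaces $k$ coordinates by at most $d$. The sum thus lies in $\mathcal V(w-Q(k-d),Q\mu)$, which proves the claim because $k-d=d$.

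\emph{Iterating.} Repeat the round until $w<k$. The maximality of $Q$ gives $Qd\ge w/(4p)$, so there are at most $t$ rounds. Since $Q\le\ell$, the degree never exceeds $(q-1)\ell^{\,t+1}\le M$. Each round multiplies the number of hidden variables by at most $1+(q\ell)^k=\exp(O(\log^3\ell))$, which gives the bound on $|\mathcal Z|$. Let $z$ and $y$ collect the values from all rounds. Property (i) holds because the $y$-values of each round are uniform given everything before. The final remainder lies in $\mathcal V(k,M)$, so we have~\eqref{eq:local} with $\mathbb E$-valued $A$ and $B_{I,\alpha}$. Applying an $\F_q$-linear map $\mathbb E\to\F_q$ that fixes $1$ gives (ii).
\end{proof}

Now let $x\in\F_q^\ell$ be an index. Draw $r\in\F_q^\ell$ uniformly, and apply Lemma~\ref{lem:local} with $\sigma=x+r$, $\rho=r$, and $G(\sigma,\rho)=f(\sigma-\rho)$. Put $\phi:=(r,z)$ and $\tau:=(\sigma,y)$. Each of $\phi$ and $\tau$ is uniform for every $x$, and every $f:\F_q^\ell\to\F_q$ satisfies an identity
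\begin{equation}\label{eq:split}
f(x)=A(\tau)+\langle B(\phi),\chi\rangle .
\end{equation}
Here $\chi\in\F_q^R$ is the vector of the indicators $\ind{\sigma_I=\alpha}$. It does not depend on $f$, and $R\le(q\ell+1)^k=\exp(O(\log^3\ell))$.

The next lemma uses~\eqref{eq:split} to deliver $f(x)$ to one chosen server, with interference that is linear in a public label.

\begin{lemma}\label{lem:select}
Let $\mathcal H\subset\F_q^e$ consist of nonzero, pairwise linearly independent vectors, and let $h_0\in\mathcal H$. Given $x\in\F_q^\ell$, one can sample a seed $\omega$ and views $\psi_h=\psi_h(x,\omega)$ for $h\in\mathcal H$, with the following properties.
\begin{itemize}
\item[(i)] For each $h$, the distribution of $\psi_h$ does not depend on $x$.
\item[(ii)] For every $f:\F_q^\ell\to\F_q$, there are functions $a_h$ and $b$ such that
\[
a_h(\psi_h)=\ind{h=h_0}\,f(x)+\langle b(\omega),h\rangle\qquad\text{for all }h\in\mathcal H .
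\]
\item[(iii)] Each view has $\exp(O(\log^4\ell))$ bits, and the seed has at most $e$ times that many.
\end{itemize}
\end{lemma}

\begin{proof}
Sample $\phi$, $\tau$, and $\chi$ as in~\eqref{eq:split}. Draw a matrix $S\in\F_q^{R\times e}$ uniformly subject to $Sh_0=\chi$, and let $\omega:=(\phi,S)$. Set $\psi_{h_0}:=\tau$, and $\psi_h:=(\phi,Sh)$ for $h\ne h_0$. Since such an $h$ is linearly independent of $h_0$, the vector $Sh$ is uniform given $(x,\phi)$. This proves (i). For (ii), take $a_{h_0}:=A(\tau)$, $a_h:=-\langle B(\phi),Sh\rangle$ for $h\neq h_0$, and $b:=-S^{\mathsf T}B(\phi)$. Part (iii) follows from the bounds on $|\mathcal Z|$ and $R$.
\end{proof}

\subsection{Proposed Scheme for Part (b)}
Since $N\le P_s$, there are nonzero, pairwise linearly independent labels $h_1,\dots,h_N\in\F_q^s$ of which the last $s$ are the unit vectors. Identify $[K]$ with a subset of $\F_q^\ell$, where $\ell=O(\log K)$, and let $X_x=0$ for unused indices.

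\textbf{Step 1:} For each $k\in[D]$ independently, the user applies Lemma~\ref{lem:select} with $x=w_k$ and $h_0=h_k$. Server $n$ receives the $D$ views that belong to the label $h_n$.

\textbf{Step 2:} Each server evaluates its $D$ functions $a_{h_n}$ for $f(x)=X_x$ and returns their sum. For a common vector $b=(b_1,\dots,b_s)$ of message combinations, the answers are
\[
Y_k=X_{w_k}+\langle b,h_k\rangle\quad(k\in[D]),\qquad Y_{D+i}=b_i\quad(i\in[s]).
\]

\textbf{Step 3:} The user reads $b$ from the last $s$ answers and subtracts the interference.

Each query consists of independent views whose distributions do not depend on $W$. The scheme is therefore private, and its upload is $D\exp(O((\log\log K)^4))$.

\begin{example*}\normalfont
Let $D=2$ and $q=3$, and use $N=4$ servers with labels $(1,1)$, $(1,2)$, $(1,0)$, and $(0,1)$. The answers are
\[
X_{w_1}+b_1+b_2,\qquad X_{w_2}+b_1+2b_2,\qquad b_1,\qquad b_2 .
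\]
A simple instance of~\eqref{eq:split} shows how they arise. Arrange the messages in a $\sqrt K\times\sqrt K$ array $X$, and let $\mathbf e_i$ denote a unit vector. For the index $(i,j)$, take uniform vectors $\phi=(z,z')$, and set $\tau=(z+\mathbf e_i,z'+\mathbf e_j)$ and $\chi=(1,\mathbf e_i,\mathbf e_j)$. Then
\[
X_{ij}=(z+\mathbf e_i)^{\mathsf T}X(z'+\mathbf e_j)-\bigl\langle(z^{\mathsf T}Xz',\,Xz',\,X^{\mathsf T}z),\,\chi\bigr\rangle .
\]
For the first demand, server 1 receives $\tau$, while each of the other three receives $\phi$ and one share of $\chi$. For the second demand, servers 1 and 2 exchange roles. This instance has upload $O(\sqrt K)$, and Lemma~\ref{lem:local} makes it quasi-polylogarithmic.
\end{example*}

\subsection{Making the Interference Affine}
We now apply Lemma~\ref{lem:select} to the interference terms of Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:affine}
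Let $\ell\ge2$. Given $\rho\in\F_q^\ell$, one can sample a seed $\Omega$ that determines a token $\theta=\theta(\sigma,\Omega)$ for every name $\sigma\in\F_q^\ell$, with the following properties.
\begin{itemize}
\item[(i)] For each $\sigma$, the distribution of $\theta$ does not depend on $\rho$.
\item[(ii)] For every $G:\F_q^\ell\times\F_q^\ell\to\F_q$, there are functions $\hat A,\beta_0,\dots,\beta_\ell$ such that, for all $\sigma$,
\[
G(\sigma,\rho)=\hat A(\sigma,\theta)+\beta_0(\Omega)+\sum_{i=1}^\ell\sigma_i\beta_i(\Omega).
\]
\item[(iii)] The seed and the token have $\exp(O(\log^{16}\ell))$ bits.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $z$ as in Lemma~\ref{lem:local}, and encode $(\rho,z)$ as an index $x\in\F_q^{\ell'}$ with $\ell'=\exp(O(\log^4\ell))$. For each pair $(I,\alpha)$ in~\eqref{eq:local} independently, apply Lemma~\ref{lem:select} to $x$ with
\[
\mathcal H=\{(1,\alpha'):\alpha'\in\F_q^I\},\qquad h_0=(1,\alpha).
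\]
The seed $\Omega$ consists of $(\rho,z)$ and all the resulting seeds. The token consists of $y$ and, for each pair $(I,\alpha)$, the view with label $(1,\sigma_I)$.

The value $y$ is uniform. Given $(\rho,z)$, the views are independent, and their distributions depend only on $\sigma$. This proves (i). Taking $f=B_{I,\alpha}$, the view for $(I,\alpha)$ yields $\ind{\sigma_I=\alpha}B_{I,\alpha}(\rho,z)$ plus an affine function of $\sigma$ whose coefficients depend only on $\Omega$. Adding all these values to $A(\sigma,y)$ defines $\hat A$, and~\eqref{eq:local} gives (ii). Part (iii) holds because $\log^4\ell'=O(\log^{16}\ell)$ and there are $\exp(O(\log^3\ell))$ pairs.
\end{proof}

\subsection{Proposed Scheme for Part (a)}
If $q^{s-1}\ge K$, we could give each demand $w$ the name $w+r$ for one common secret $r$, and apply Lemma~\ref{lem:affine} directly. With fewer names, a name must stand for a sum of many messages. The server is then told all the summands except the demanded one, and their distribution must hide that demand exactly.

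By monotonicity, we may assume that $s\le\lceil\log_qK\rceil$. There is always a trivial scheme with upload $\lceil K\log_2q\rceil$: choose $c_{D+1}$ uniformly, and let $c_k$ be $c_{D+1}$ plus the unit vector at $w_k$. It proves part (a) when $q^{s-1}<8$, so assume that $q^{s-1}\ge8$.

Let $\kappa\ge1$ be least such that $J:=2^{\kappa+1}-1\ge8K/q^{s-1}$, and let $H:=\lceil K/J\rceil$. Then $J=O(\lceil K/q^s\rceil)$ and $4H\le q^{s-1}$. Fix an injection $\iota:[4]\times\mathbb Z_H\to\F_q^{s-1}$. Index the messages by pairs $(j,x)\in[J]\times\mathbb Z_H$, with unused messages set to zero. We call $j$ the column and $x$ the row.

Define a probability distribution by $\nu(i):=2^{\kappa-i}/J$ for $0\le i\le\kappa$, and let $\nu^+$ be $\nu$ conditioned on $i\ge1$. Three properties are immediate:
\begin{itemize}
\item $\nu(\kappa)=1/J$;
\item if $\gamma\sim\nu^+$, then $\gamma-1$ is distributed as $\nu$ conditioned on $i<\kappa$;
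\item $\nu^+\le3\nu$, so $\nu^-:=(3\nu-\nu^+)/2$ is a probability distribution.
\end{itemize}

\textbf{Step 1:} The user first makes the following independent choices, none of which involves $W$.
\begin{itemize}
\item For each column $j$, choose $a_j\in[3]$ uniformly. Draw a count $\gamma_j^{(a_j)}\sim\nu^+$, and draw $\gamma_j^{(a)}\sim\nu^-$ for the other two $a\in[3]$. Each $\gamma_j^{(a)}$ with a fixed $a\in[3]$ then has distribution $\nu$.
\item Choose $j^*\in[J]$ uniformly. Set $\gamma_{j^*}^{(4)}:=\kappa+1$, and draw $\gamma_j^{(4)}\sim\nu$ for $j\ne j^*$.
\item Draw uniform offsets $o_{j,i}\in\mathbb Z_H$ for $j\in[J]$ and $i\in[\kappa+1]$, and a uniform mask $r\in\F_q^{s-1}$.
\end{itemize}
Let $\rho_j$ consist of $r$ together with the counts and offsets of column $j$. It has $O(\log^2K)$ symbols. Define
\[
G_j(\sigma,\rho_j):=\sum_{i=1}^{\gamma_j^{(a)}}X_{(j,\ \delta+o_{j,i})}\qquad\text{if }\sigma-r=\iota(a,\delta),
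\]
and $G_j:=0$ if $\sigma-r$ is not in the image of $\iota$. Pad names and secrets with zeros to a common length $\ell=O(\log^2K)$. For each $j$ independently, draw a seed $\Omega_j$ from $\rho_j$ by Lemma~\ref{lem:affine}. The last $s$ servers receive $(\Omega_1,\dots,\Omega_J)$.

For the demand $w_k=(j,x)$, let $a:=4$ if $j=j^*$, and $a:=a_j$ otherwise. In both cases $\gamma:=\gamma_j^{(a)}\ge1$. Set
\[
\delta:=x-o_{j,\gamma},\qquad \sigma:=\iota(a,\delta)+r,\qquad \gamma'_{j'}:=\gamma_{j'}^{(a)}-\ind{j'=j}\quad(j'\in[J]).
\]
Server $k$ receives the name $\sigma$ and, for each column $j'$, the token $\theta_{j'}:=\theta(\sigma,\Omega_{j'})$ and the list of rows $(\delta+o_{j',i})_{1\le i\le\gamma'_{j'}}$.

\textbf{Step 2:} Let $\hat A_j$ and $\beta_{j,i}$ be the functions that Lemma~\ref{lem:affine} assigns to $G_j$. For $0\le i\le s-1$, server $D+1+i$ returns $b_i:=\sum_j\beta_{j,i}(\Omega_j)$. Server $k\in[D]$ returns $\sum_j\hat A_j(\sigma,\theta_j)$ minus the sum of the listed messages, counted with multiplicity.

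\textbf{Step 3:} By construction, $\sum_jG_j(\sigma,\rho_j)$ equals $X_{w_k}$ plus the sum of the listed messages. The user therefore recovers
\[
X_{w_k}=Y_k+b_0+\sum_{i=1}^{s-1}\sigma_ib_i ,
\]
where $\sigma$ is the name sent to server $k$.

\emph{Privacy.} The queries of the last $s$ servers do not involve $W$. For server $k$, fix $w_k=(j,x)$. With probability $1/J$ we have $j=j^*$, and then $\gamma'_j=\kappa$. Otherwise $\gamma'_j$ follows $\nu$ conditioned on $i<\kappa$. Hence $\gamma'_j\sim\nu$. Given $a$ and $\gamma'_j$, the other list lengths are independent with distribution $\nu$. So the $J$ list lengths are i.i.d.\ with distribution $\nu$, whatever $w_k$ is.

Given $a$ and all the counts, the listed rows are independent and uniform, because the offset $o_{j,\gamma}$ that determines $\delta$ is not used in any list. The mask $r$ makes $\sigma$ uniform and independent of the lists. Finally, given all these choices, the tokens are independent and their distributions depend only on $\sigma$, by Lemma~\ref{lem:affine}(i). The query is therefore independent of $W$.

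Every query has at most $J\exp(O((\log\log K)^{16}))$ bits. This completes the proof of Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}
Scale each nonzero $c_n$ so that its first nonzero entry is $1$. This preserves~\eqref{eq:rec} and the independence of $c_n$ from $W$. Let $\mathcal C$ be the set of all nonzero vectors that can then occur at any server, so that $|\mathcal C|\le N2^U\le2^{u-1}$.

For a string $\pi$ of length less than $K$, let $\eta(\pi)$ be a most frequent next symbol among the words of $\mathcal C$ that begin with $\pi$. If there are no such words, let $\eta(\pi):=0$. Write $c_{<i}$ for the first $i-1$ entries of $c$. Call position $i$ \emph{light} for $c\in\mathcal C$ if $c_i\ne\eta(c_{<i})$. Passing a light position at least halves the number of words that share the prefix of $c$. So $c$ has at most $u-1$ light positions.

Call $c\in\mathcal C$ \emph{dirty} if $W$ contains one of its light positions or its first nonzero position. Otherwise call it \emph{clean}. Since $c_n$ is independent of $W$, it is dirty with probability at most $uD/K$. Hence the number $N_{\mathrm d}$ of servers with a dirty vector satisfies
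\begin{equation}\label{eq:dirty}
\mathbb E[N_{\mathrm d}]\le NuD/K .
\end{equation}
Let $V:=\mathrm{span}(c_1,\dots,c_N)$. By~\eqref{eq:rec}, $\dim V=D+s'$ for some $0\le s'\le s$.

\subsection{Part (a)}
The restriction of a clean word to $[K]\setminus W$ is nonzero, and its first nonzero entry is $1$. Suppose that two clean words have proportional restrictions. Then the restrictions are equal. By induction on $i$, the words themselves are equal, since at each $i\in W$ both take the value of $\eta$ on their common prefix.

The restrictions of the vectors in $V$ form a space of dimension $s'$. So at most $P_{s'}$ distinct clean words occur among the $c_n$. At least $D+s'$ distinct nonzero words occur, and $P_i-i$ is nondecreasing in $i\geq0$. Therefore, in every outcome,
\[
N_{\mathrm d}\ge D+s'-P_{s'}\ge N-P_s .
\]
Combining this with~\eqref{eq:dirty} proves (a).

\subsection{Part (b)}
Assume that $uN\le K/32$ and $uq^s\le K/32$. We must show that $us\ge D/2$. Let $t:=\lceil D/2\rceil$. The idea is that $s$ of the vectors $c_n$ already give a short description of half of $W$.

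\emph{Flagged positions.} Fix a subspace $Z\subseteq\F_q^K$ of dimension at most $s$. For $z\in Z$, define a word $z^W$ from left to right by
\[
z^W_i:=z_i\quad\text{if }i\notin W,\qquad\qquad z^W_i:=\eta(z^W_{<i})\quad\text{if }i\in W .
\]
Call $i$ a \emph{conflict} of $z$ if $z_i\ne\eta(z^W_{<i})$. Say that $z$ \emph{flags} $i$ if $i$ is a conflict of $z$ and fewer than $u$ conflicts of $z$ lie in $[i-1]\setminus W$. Call $i$ \emph{flagged} if some $z\in Z$ flags it. Two properties follow from the definition:
\begin{itemize}
\item whether $i$ is flagged depends only on $W\cap[i-1]$;
\item at most $F:=uq^s$ positions outside $W$ are flagged.
\end{itemize}
Say that $Z$ \emph{captures} $W$ if at least $t$ elements of $W$ are flagged.

\emph{A fixed subspace captures few demands.} Suppose that $Z$ captures $W$. Scan the flagged positions in increasing order and record whether each lies in $W$, stopping at the $t$th one that does. The resulting binary string has at most $F$ zeros, so there are at most $\binom{F+t}{t}$ possible strings. By the first property, the string and the remaining $D-t$ elements of $W$ determine $W$ in one left-to-right pass. Since $F\le K/32$ and $t\le D\le K/32$, we obtain
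\begin{equation}\label{eq:capture}
\mathbb P(Z\text{ captures }W)\le\frac{\binom{F+t}{t}\binom{K}{D-t}}{\binom KD}
\le\Bigl(\frac{e(F+t)}{t}\cdot\frac{D}{K-D}\Bigr)^{t}\le\Bigl(\frac{4e}{31}\Bigr)^{t}\le2^{-t}.
\end{equation}

\emph{Some subspace usually captures the demand.} By~\eqref{eq:dirty} and Markov's inequality, $N_{\mathrm d}\le D/2$ with probability at least $15/16$. Consider such an outcome. Choose $s'$ of the vectors $c_n$ whose span $Z$ satisfies $V=E_W\oplus Z$. Write $c_n=z_n+\epsilon_n$ with $z_n\in Z$ and $\epsilon_n\in E_W$. The vectors $\epsilon_n$ span $E_W$, so those that belong to clean words span a space of dimension at least $t$. Their supports therefore cover at least $t$ elements of $W$.

If $c_n$ is clean, then $c_n=z_n^W$. The conflicts of $z_n$ outside $W$ are then light positions of $c_n$, and there are fewer than $u$ of them. Every position in the support of $\epsilon_n$ is a conflict of $z_n$, and is thus flagged. Hence $Z$ captures $W$.

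The subspace $Z$ is spanned by at most $s$ words of $\mathcal C$. There are at most $(|\mathcal C|+1)^s\le2^{us}$ such subspaces. A union bound with~\eqref{eq:capture} gives $15/16\le2^{us-t}$. Since $us-t$ is an integer, $us\ge t\ge D/2$. This completes the proof of Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:main}}
Suppose that $N\le P_s$. The upper bound is Theorem~\ref{thm:upper}. If $q^s\ge K$, the lower bound follows from $U^*\ge1$. Otherwise $N<q^s<K$, so the third term in Theorem~\ref{thm:lower}(b) exceeds the second. Moreover, $s\le\log_2K$ and $u=O(U\log K)$. The lower bound follows.

Suppose now that $N>P_s$. Then $D\ge2^s-s\ge s$, so $N\le2D$. Theorem~\ref{thm:lower}(a) gives $u\ge K/(DN)\ge K/(2D^2)$, and $u\le U+\log_2D+3$. The upper bound is attained by the trivial scheme of Section IV-D.

\section{Numerical Results}
Table~\ref{tab:1} lists the exact threshold $s_0$. For fixed $D$ and $q$, sublinear upload is possible as $K\to\infty$ if and only if there are at least $D+s_0$ servers. Over large fields, this is one more server than in~\cite{WHS}. Over $\F_2$, one thousand bits can be retrieved by downloading $1010$ bits, and downloading $1009$ bits forces linear upload.

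\begin{table}[h]
\centering
\caption{The least redundancy $s_0$ that permits sublinear upload}\label{tab:1}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $D=2$ & $D=4$ & $D=10$ & $D=100$ & $D=1000$\\ \hline
$q=2$ & 3 & 3 & 4 & 7 & 10\\ \hline
$q=3$ & 2 & 3 & 3 & 5 & 7\\ \hline
$q=256$ & 2 & 2 & 2 & 2 & 3\\ \hline
\end{tabular}
\end{table}

The upload bounds of Theorem~\ref{thm:upper} are asymptotic. We have not optimized their exponents, and they are too large to be useful at practical values of $K$.

\end{document}
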